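# On the Solution Sets of P₀ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonempty bounded solution set of a complementarity problem with a continuous $P_0$-function is known to be connected. We study which connected sets actually occur, up to homeomorphism. We show that a nondegenerate indecomposable continuum never occurs. We also classify the locally connected one-dimensional solution sets: they are exactly the dendrites of finite height. A compact polyhedron occurs after multiplication by a suitable cube if and only if it is contractible, and a linear problem then suffices. The cube is unnecessary for collapsible polyhedra. For linear or piecewise affine problems it cannot be omitted in general, since the dunce hat is not a solution set of any such problem.

**Key Words:** Complementarity problem, $P_0$-function, solution set, regularization, weak univalence.

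## 1 Introduction

For a continuous map $F:\mathbb R^n\to\mathbb R^n$, let $S$ denote the solution set of the complementarity problem NCP($F$),

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

We assume that $F$ is a *$P_0$-function*: for all $x\ne y$ there is an index $i$ with

$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)(F_i(x)-F_i(y))\ge 0 .$$

A common hypothesis in the analysis of algorithms is that $F$ is a $P_0$-function and $S$ is nonempty and bounded. Chen, Chen and Kanzow [2, Proposition 10] and Ravindran and Gowda [13] showed that it implies strict feasibility. For monotone $F$, it is equivalent to the boundedness of the level sets of the penalized Fischer-Burmeister merit function [2, Corollary 11]. In the monotone case $S$ is convex. This note asks what replaces convexity in the $P_0$ case.

The known answer is that $S$ is connected. See Jones and Gowda [11] for linear problems, Facchinei [7] for differentiable ones, and Gowda and Sznajder [9] and Ravindran and Gowda [13] for continuous ones. The argument in [9, 13] uses only that $S$ is the zero set of a *weakly univalent* map, that is, a locally uniform limit of continuous injections. Arguments going back to Browder and Gupta [1] extract more from this property: $S$ is *cellular*, meaning that every neighbourhood of $S$ contains a closed $n$-cell with $S$ in its interior.

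Weak univalence can give nothing further, because every cellular set is the zero set of a uniform limit of homeomorphisms [5]. Examples of cellular sets are the pseudo-arc, all dendrites in the plane, and the dunce hat in $\mathbb R^3$.

We show that the $P_0$-property imposes further restrictions, however many variables are allowed. Call a nonempty compact metric space *realizable* if it is homeomorphic to the solution set of NCP($F$) for some $n$ and some continuous $P_0$-function $F$ on $\mathbb R^n$. Our main results are the following.

1. A realizable space with more than one point is the union of two proper subcontinua. If it is one-dimensional, the same holds for each of its nondegenerate subcontinua (Theorem 5).
2. A locally connected one-dimensional compact metric space is realizable if and only if it is a dendrite of finite height. The function $F$ can then be taken to be $C^\infty$ (Theorem 6).
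3. If $F$ is piecewise affine and $S$ is bounded, then $S\setminus\{p\}$ deformation retracts onto the link of $p$, for every $p\in S$. This excludes the dunce hat for such $F$ (Theorem 7 and Corollary 8).
4. Every collapsible polyhedron is realized by a linear problem with a $P_0$-matrix. Up to a cube factor, the realizable polyhedra are exactly the contractible ones (Theorem 9 and Corollary 10).

These results do not classify all realizable spaces; Section 5 states what is left open.

We write $a_+=\max\{a,0\}$, and $e_i$ for the $i$th unit vector. A *continuum* is a nonempty compact connected metric space, and it is *nondegenerate* if it has more than one point. A *box* is a product of compact intervals, some of which may be points. A box counts as one of its own faces. PL stands for piecewise linear.

## 2 Properties of the Regularized Problem

Let $H(x)=\min\{x,F(x)\}$, taken componentwise, so that $S=H^{-1}(0)$. Since the minimum is nondecreasing in both arguments, $H$ is a $P_0$-function. For $\varepsilon>0$ we consider a Tikhonov regularization, as in [8, 13], with a variable centre $u$:

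$$H(x)+\varepsilon(x-u)=0. \tag{1}$$

The map $I+H/\varepsilon$ is continuous and injective. By invariance of domain it is a homeomorphism onto an open set. Let $X_\varepsilon$ be its inverse, so that $X_\varepsilon(u)$ solves (1). Then $X_\varepsilon(z)=z$ for all $z\in S$. Moreover, for $u\neq u'$ in the domain of $X_\varepsilon$,

$$(u_i-u_i')\,\big(X_\varepsilon(u)-X_\varepsilon(u')\big)_i>0\quad\text{for some } i. \tag{2}$$

The first proposition contains what we need from weak univalence. It is essentially known [1, 9], and we include the short proof.

**Proposition 1** *Let $U$ be a bounded open set with $S\cap U\ne\emptyset$ and $S\cap\partial U=\emptyset$. Let $B$ be a closed ball that meets $S\cap U$. Then, for all small $\varepsilon>0$, the map $X_\varepsilon$ is defined on $B$ and $X_\varepsilon(B)\subset U$. In particular, $S\subset U$. If $S$ is nonempty and bounded, it is a cellular continuum.*

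**Proof.** The function $\|H\|$ has a positive minimum on $\partial U$. So for small $\varepsilon$, equation (1) has no solution with $x\in\partial U$ and $u\in B$. The images of $U$ and $\overline U$ under $I+H/\varepsilon$ therefore meet $B$ in the same set. This set is open and closed in $B$, and it contains $B\cap S\cap U$. Hence it equals $B$.

Given $z\in S$, choose $B$ to contain $z$ as well. Then $z=X_\varepsilon(z)\in U$. If $S$ is bounded, choose $B$ with $S$ in its interior, and let $U$ be any bounded open neighbourhood of $S$. Then $X_\varepsilon(B)$ is the required cell. A cellular set is connected. ∎

One consequence is that multiple solutions are exceptional, even without differentiability or boundedness.

**Proposition 2** *For almost every $q\in\mathbb R^n$, the problem NCP($F+q$) has at most one solution.*

**Proof.** For rational $c>0$, let $A_{i,c}$ be the set of $q$ for which some solution has $x_i=c$. This set is a projection of a closed set, so it is measurable.

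Suppose that $q$ lies in no $A_{i,c}$, and let $x$ be a solution. There are arbitrarily small open boxes around $x$ whose defining intervals have nonzero rational end points. Their boundaries contain no solution. By Proposition 1, $x$ is the only solution.

It remains to show that each $A_{i,c}$ is null, which we do by induction on $n$. For $n=1$ it is a point. In general, if a solution has $x_i=c$, its other components solve a $P_0$ problem in $n-1$ variables, and $q_i=-F_i(x)$. For almost every $(q_j)_{j\ne i}$, the induction hypothesis thus leaves at most one value of $q_i$. Now apply Fubini's theorem. ∎

The next result is our main tool. It uses the full strength of (2), by following all faces of a box of centres as $\varepsilon\to0$.

**Proposition 3** *Let $S$ be nonempty and bounded, and let $Q$ be a box. One can assign a subcontinuum $S_P\subset S$ to each face $P$ of $Q$ so that the following properties hold:*

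1. *$S\cap Q\subset S_Q$. If $P'\subset P$, then $S_{P'}\subset S_P$. If $P$ is a vertex, then $S_P$ is a point.*
2. *Let the $i$th coordinate be nonconstant on $P$, let $z\in S_P$, and let $\sigma\in\{1,-1\}$. Then there are a proper face $P'$ of $P$ and a continuum $C\subset S_P$ such that*
$$z\in C,\qquad C\cap S_{P'}\neq\emptyset,\qquad \sigma(x_i-z_i)\ge0\quad\text{for all }x\in C .$$

**Proof.** By Proposition 1, there are maps $X^k=X_{\varepsilon_k}$, defined on $Q$, such that $X^k(Q)$ lies within distance $1/k$ of $S$. Pass to a subsequence along which $X^k(P)$ converges in the Hausdorff metric for every face $P$, and call the limit $S_P$. It is a subcontinuum of $S$. Property 1 follows, since $X^k$ fixes $S$ pointwise.

To prove Property 2, let $\gamma$ be the set of coordinates that are nonconstant on $P$. Define

$$Y^k:P\to\mathbb R^{\gamma},\qquad Y^k(u)=\big(X^k(u)\big)_\gamma .$$

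For distinct $u,u'\in P$, the index in (2) belongs to $\gamma$. Hence $Y^k$ is injective, and so it is a homeomorphism onto its compact image. By invariance of domain, it maps the relative interior of $P$ into the interior of $Y^k(P)$.

Choose $u^k\in P$ with $z^k=X^k(u^k)\to z$. Let $J_k$ be the longest segment in $Y^k(P)$ that starts at $Y^k(u^k)$ and has direction $\sigma e_i$; it may be a point. Its far end is not interior to $Y^k(P)$, and is therefore the image of a point on a proper face $P'_k$ of $P$. The continuum

$$C_k=X^k\big((Y^k)^{-1}(J_k)\big)\subset X^k(P)$$

contains $z^k$ and meets $X^k(P'_k)$. All its points satisfy $\sigma(x_i-z^k_i)\ge0$. Along a subsequence, $P_k'$ is a fixed face $P'$ and $C_k$ converges to a continuum $C$. These have the required properties. ∎

## 3 Solution Sets of Continuous Problems

Connectedness cannot be improved to path connectedness, even for smooth functions.

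**Example 4** Let $d_1,d_2$ be nondecreasing $C^\infty$ functions that vanish exactly on $[1,2]$ and $[1,3]$, respectively. Put

$$F_1(x)=d_1(x_1),\qquad F_2(x)=e^{-1/(x_1-1)^2}\Big(x_2-2-\sin\frac1{x_1-1}\Big)+d_2(x_2),$$

where the first term of $F_2$ is zero for $x_1=1$. Then $F$ is a $C^\infty$ $P_0$-function: use the index 1 if $x_1\neq y_1$, and the index 2 otherwise. Its solution set is the closure of the graph of $2+\sin(1/(x_1-1))$ over $(1,2]$.

There are nevertheless limits to how wild $S$ can be. A continuum is *decomposable* if it is the union of two proper subcontinua. The *composant* of a point is the union of all proper subcontinua that contain it. A nondegenerate indecomposable continuum has uncountably many composants, and they are pairwise disjoint [12, Chapter XI].

**Theorem 5** *Let $F$ be a continuous $P_0$-function whose solution set $S$ is bounded and has more than one point. Then:*

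1. *$S$ is decomposable.*
2. *If $S$ has topological dimension one, then any two subcontinua of $S$ have a connected (possibly empty) intersection, and every nondegenerate subcontinuum of $S$ is decomposable.*

**Proof.** Let $K\subset S$ be a nondegenerate continuum whose intersection with every subcontinuum of $S$ is connected. We claim that $K$ is decomposable. The case $K=S$ gives Statement 1.

Suppose that $K$ is indecomposable. Apply Proposition 3 to the smallest box $Q$ containing $K$, and choose a minimal face $P$ with $K\subset S_P$. This face is not a vertex, so some coordinate $i$ is nonconstant on $P$. By the choice of $Q$, it is also nonconstant on $K$.

For each $z\in K$, choose a sign $\sigma$ such that $\sigma(x_i-z_i)<0$ for some $x\in K$. Property 2 gives a continuum $C_z$ that contains $z$, does not contain $K$, and meets $S_{P'(z)}$ for some proper face $P'(z)$ of $P$. Thus $C_z\cap K$ is a proper subcontinuum of $K$, and it lies in the composant of $z$.

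By minimality of $P$, each set $S_{P'}\cap K$ with $P'$ a proper face of $P$ is empty or a proper subcontinuum of $K$. So these finitely many sets meet only finitely many composants. Among the remaining composants, we can pick two different ones containing points $z,z'$ with $P'(z)=P'(z')=:P'$. Then $C_z\cup S_{P'}\cup C_{z'}$ is a continuum. Its intersection with $K$ is the disjoint union of the closed sets

$$C_z\cap K,\qquad C_{z'}\cap K,\qquad S_{P'}\cap K,$$

of which the first two are nonempty. This contradicts the assumption on $K$ and proves the claim.

Now let $S$ be one-dimensional. Every continuous map from a closed subset of $S$ to the circle extends to $S$ [10, Chapter VI], and then to a neighbourhood of $S$. That neighbourhood contains a cell containing $S$, so the map is null-homotopic. On the other hand, the union of two continua with disconnected intersection admits a map to the circle that is not null-homotopic [12, Chapter XII]. Hence subcontinua of $S$ have connected intersections, and the claim applies to every nondegenerate subcontinuum. ∎

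In particular, neither the pseudo-arc nor Knaster's buckethandle is realizable, and neither is contained in a one-dimensional realizable space.

We next determine all locally connected one-dimensional solution sets. A *dendrite* is a locally connected continuum that contains no simple closed curve. We use the following standard facts; see [12, Chapter X].

- Two points of a dendrite $T$ are joined by a unique arc, which lies in every subcontinuum containing both points. Subcontinua are again dendrites.
- For each $\delta>0$, a family of pairwise disjoint subcontinua has only finitely many members of diameter greater than $\delta$.
- For a subcontinuum $T'\subset T$, the *first point map* $T\to T'$ sends $z$ to the point at which the arcs from $z$ to $T'$ first meet $T'$. It is a continuous retraction whose fibres are continua.

We say that a dendrite $T$ with root $o\in T$ has *height at most $r$* if there are subcontinua

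$$\{o\}=T^0\subset T^1\subset\dots\subset T^r=T$$

such that, for each $j$ and each $w\in T^{j-1}$, the fibre over $w$ of the first point map $T^j\to T^{j-1}$ is either $\{w\}$ or an arc with end point $w$. Thus $T$ grows from a point in $r$ rounds. A round may attach infinitely many arcs, but at most one at each point. We say that $T$ has *finite height* if this holds for some $o$ and $r$.

**Theorem 6** *For a locally connected one-dimensional compact metric space $T$, the following statements are equivalent:*

1. *$T$ is realizable.*
2. *$T$ is a dendrite of finite height.*
3. *$T$ is realizable by a $C^\infty$ $P_0$-function.*

*Moreover, a dendrite realized in $n$ variables has height at most $R(n)$ for every root, where $R(0)=0$ and $R(b)=2^b+3^bR(b-1)$. A dendrite of height at most $r$ can be realized in $r+1$ variables.*

**Proof.** We first show that height is subadditive. Let $o\in T'\subset T''$ be dendrites. Suppose that $(T',o)$ has height at most $r$, and that each fibre $T_w$ of $T''\to T'$, rooted at $w$, has height at most $s$, with chain $(T_w^j)_{j\le s}$. The sets $\bigcup_{w\in T'}T_w^j$ are connected. They are also closed, because only finitely many fibres exceed any given positive diameter. These sets extend the chain of $T'$, so $(T'',o)$ has height at most $r+s$.

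*1 ⇒ 2.* Let $S$ be a solution set homeomorphic to $T$. By Proposition 1 and Theorem 5, $S$ is a continuum without simple closed curves, hence a dendrite. We prove the following assertion by induction on $b$.

> If at most $b$ coordinates are nonconstant on a subcontinuum $K\subset S$, then $(K,o)$ has height at most $R(b)$ for every $o\in K$.

For $b=0$ the set $K$ is a point. Let $b\ge1$, and apply Proposition 3 to the smallest box $Q$ containing $K$. List its faces of positive dimension as $P_1,\dots,P_m$ in order of nondecreasing dimension, so that $m\le3^b$. Let $W_0$ be the union of the (possibly degenerate) arcs from $o$ to the points $S_v$, where $v$ runs over the vertices of $Q$. Put

$$W_l=W_{l-1}\cup S_{P_l}\quad(1\le l\le m),\qquad K_l=K\cap W_l\quad(0\le l\le m).$$

All these sets are dendrites containing $o$, and $K_m=K$. The set $K_0$ is a union of at most $2^b$ arcs starting at $o$. Adding them one at a time shows that $(K_0,o)$ has height at most $2^b$.

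Fix $l\ge1$ and a coordinate $i$ that is nonconstant on $P_l$, and hence on $K$. Let $z\in K_l\setminus K_{l-1}$, so that $z\in S_{P_l}$, and let $w$ be the first point of $z$ in $W_{l-1}$. The point $w$ lies on the arc from $z$ to $o$, which is contained in $K$. So $w$ is also the first point of $z$ in $K_{l-1}$.

For each sign $\sigma$, Proposition 3 gives a continuum that contains $z$, meets $W_{l-1}$, and satisfies $\sigma(x_i-z_i)\ge0$. Both continua must contain $w$. Hence $w_i=z_i$.

The $i$th coordinate is therefore constant on every fibre of $K_l\to K_{l-1}$. At most $b-1$ coordinates are nonconstant on such a fibre, so its height is at most $R(b-1)$ for every root. By subadditivity, $(K,o)$ has height at most $2^b+3^bR(b-1)$. This proves the assertion, and we take $K=S$.

*2 ⇒ 3.* The point $T^0$ is realized by $F(x)=x$ on $\mathbb R$. Suppose that $T^{j-1}$ has been identified with the solution set $S\subset\mathbb R^j$ of a $C^\infty$ $P_0$-function $F$. The arcs of round $j$ are attached at distinct points $w^1,w^2,\ldots\in S$, of which there are at most countably many. Put $\ell(w^k)=1/k$, and $\ell=0$ elsewhere on $\mathbb R^j$. The set

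$$A=\{(w,t)\in\mathbb R^{j+1} : t\le \ell(w)\}$$

is closed, so it is the zero set of a $C^\infty$ function $g\ge0$. Define

$$f(w,t)=\int_0^t g(w,s)\,ds,\qquad \tilde F(w,t)=(F(w),f(w,t)).$$

The function $f$ is nonnegative, is nondecreasing in $t$, and vanishes exactly on $A$. Hence $\tilde F$ is a $C^\infty$ $P_0$-function: for two points with different $w$, use the index provided by $F$, and otherwise use the last index. Its solution set is the compact set

$$\tilde S=\{(w,t): w\in S,\ 0\le t\le\ell(w)\}.$$

Map $(w,0)$ to $w$, and map the segment over $w^k$ homeomorphically onto the arc attached at $w^k$. This bijection $\tilde S\to T^j$ is continuous, since only finitely many of the arcs exceed any given positive diameter. It is therefore a homeomorphism.

*3 ⇒ 1* is trivial. ∎

The height condition excludes some very simple sets. Each round increases the number of branches at an existing point by at most one. So the planar star formed by a sequence of segments with a common end point, distinct directions, and lengths tending to zero is not realizable. For the same reason, the number of variables needed to realize a star with $k$ legs tends to infinity with $k$.

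A nondegenerate dendrite in which every arc contains a branch point is also excluded, because the arcs attached in the last nontrivial round have no branch points in their interiors. In contrast, a segment with shrinking teeth attached at a countable dense set of points has height two, and so it is realizable.

## 4 Solution Sets of Linear and Piecewise Affine Problems

Call $F$ *piecewise affine* if it is continuous and $\mathbb R^n$ is the union of finitely many convex polyhedra on each of which $F$ is affine. Then $H$ is piecewise affine too, and a bounded solution set is a compact polyhedron.

Let $p\in S$, and let $Q$ be a cube centred at $p$ that meets only those pieces of $H$ that contain $p$. Then

$$H(p+t(x-p))=tH(x)\qquad\text{for } x\in Q,\ t\in[0,1]. \tag{3}$$

Hence $S\cap Q$ is the cone with apex $p$ over the *link* $L=S\cap\partial Q$. The next theorem shows that this local object determines the homotopy type of the whole punctured solution set.

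**Theorem 7** *Let $F$ be a piecewise affine $P_0$-function with a bounded solution set $S$. For every $p\in S$, the link $L$ is a strong deformation retract of $S\setminus\{p\}$.*

**Proof.** Radial motion deforms $S\setminus\{p\}$ onto $S'=S\setminus\operatorname{int}Q$, keeping $S'$ fixed. So it suffices to deform $S'$ onto $L$.

Take a locally finite triangulation of $\mathbb R^n\setminus\operatorname{int}Q$ in which $\partial Q$ is a subcomplex and $S'$ is a full subcomplex. Let $V$ be the set of points that have positive barycentric weight on some vertex of $S'$. Deleting the weights of the vertices outside $S'$ and renormalizing defines a retraction $\rho:V\to S'$. It preserves each simplex, so

$$\rho(V\cap\partial Q)\subset L. \tag{4}$$

The set $U=V\cup\operatorname{int}Q$ is a bounded open neighbourhood of $S$. By Proposition 1, we may fix $\varepsilon$ so that $X=X_\varepsilon$ maps a ball containing $S$ into $U$. For $z\in S'$, consider the path

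$$x_z(t)=X(p+t(z-p)),\qquad t\in[0,1],$$

which runs in $U$ from $p$ to $z$. If $x_z(t)\in Q$, then (1), (3) and the uniqueness of solutions of (1) give

$$x_z(st)=p+s\,(x_z(t)-p)\qquad\text{for all }s\in[0,1].$$

It follows that the path meets $\partial Q$ at exactly one time $\tau(z)\in(0,1]$, and that it stays outside $\operatorname{int}Q$ from then on. The bounded function $\tau$ has a closed graph, so it is continuous. Also $\tau=1$ on $L$. Therefore

$$h_s(z)=\rho\big(x_z(1-s+s\tau(z))\big),\qquad s\in[0,1],$$

is a well-defined homotopy of $S'$. It starts at the identity, fixes $L$ pointwise, and ends in $L$ by (4). ∎

Zeeman's *dunce hat* $D$ [15] is obtained from a triangle $v_0v_1v_2$ by identifying the oriented sides $v_0v_1$, $v_1v_2$ and $v_0v_2$. It is a contractible two-dimensional polyhedron.

**Corollary 8** *No piecewise affine $P_0$-function, in any number of variables, has a solution set homeomorphic to $D$.*

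**Proof.** Let $v\in D$ be the common image of the three corners. The space $D\setminus\{v\}$ deformation retracts onto a graph with two vertices: the common midpoint of the sides and the barycentre of the triangle. They are joined by three edges $a_1,a_2,a_3$, directed towards the barycentre, which correspond to the sides in the order listed above. So $\pi_1(D\setminus\{v\})$ is free on

$$\alpha=a_1a_3^{-1},\qquad \beta=a_2a_3^{-1}.$$

The link of $v$ consists of two loops, coming from the corners $v_0$ and $v_2$, and an arc from the first loop to the second, coming from $v_1$. The retraction takes the loops to $\alpha$ and $\beta$, and the arc to $a_2a_1^{-1}=\beta\alpha^{-1}$. The image of the fundamental group of the link is thus generated by

$$\alpha\qquad\text{and}\qquad(\beta\alpha^{-1})\,\beta\,(\beta\alpha^{-1})^{-1}.$$

The homomorphism $\alpha\mapsto(1\,2)$, $\beta\mapsto(2\,3)$ is onto the symmetric group on three letters, but it sends both of these elements to $(1\,2)$. Hence, if $N$ is a conical neighbourhood of $v$, the map $\pi_1(N\setminus\{v\})\to\pi_1(D\setminus\{v\})$ is not surjective.

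Suppose that a homeomorphism $S\to D$ takes $p$ to $v$. For a small cube $Q$, it takes the link $L$ into the connected set $N\setminus\{v\}$. Theorem 7 then makes the above map surjective, a contradiction. ∎

In the other direction, linear problems already realize a large class of polyhedra. A compact polyhedron is *collapsible* if it can be built from a point in finitely many steps, each of which attaches a cylinder $B\times[0,1]$ along $B\times\{0\}$ to a PL ball $B$ in the part already built [14, Chapter 3]. Recall also that $Mx+q$ is a $P_0$-function exactly when $M$ is a $P_0$-matrix, that is, when all principal minors of $M$ are nonnegative [4, Section 3.4].

**Theorem 9** *Every collapsible polyhedron is PL homeomorphic to the solution set of a linear complementarity problem with a $P_0$-matrix.*

**Proof.** A point is realized by $F(x)=x$. Let $S$ be a bounded solution set of a linear problem with a $P_0$-matrix, and let $B\subset S$ be a nonempty compact polyhedron. It suffices to realize

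$$(S\times\{0\})\cup(B\times[0,1]). \tag{5}$$

Write $B=\bigcup_k\{w: a_{kl}(w)\le0\text{ for all }l\}$ with finitely many affine functions $a_{kl}$. Then $B$ is the zero set of

$$f(w)=\min_k\sum_l a_{kl}(w)_+\ \ge 0 .$$

Suppose that we append a variable $s$ with the component $s-a$, where $a$ is affine in the earlier variables. Its complementarity condition says precisely that $s=a_+$. Since $\min\{a,b\}=a-(a-b)_+$, finitely many such steps evaluate $f$. The solution set is then the graph of a PL map over $S$, and on this graph $f$ agrees with an affine function $g$ of all the variables.

Finally, append variables $t$ and $v$ with the components $g+v$ and $1-t$, respectively. If a solution had $v>0$, then $t=1$ and $g+v>0$, which violates complementarity. So the two new conditions are equivalent to

$$v=0,\qquad 0\le t\le1,\qquad t\,f(w)=0 .$$

The new solution set is therefore PL homeomorphic to (5).

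The new matrix is block lower triangular. Its diagonal blocks are the old matrix, several blocks $(1)$, and $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Each of its principal minors is a product of principal minors of these blocks, and so it is nonnegative. ∎

Dierker [6] proved that for every compact contractible polyhedron $K$ there is an $m$ such that $K\times[0,1]^m$ is collapsible; see Cohen [3] for bounds on $m$. This leads to a classification up to a cube factor.

**Corollary 10** *For a nonempty compact polyhedron $K$, the following statements are equivalent:*

1. *$K$ is contractible.*
2. *For some $m$, the product $K\times[0,1]^m$ is PL homeomorphic to the solution set of a linear complementarity problem with a $P_0$-matrix.*
3. *For some $m$, the product $K\times[0,1]^m$ is realizable.*

*In Statement 2 one cannot always take $m=0$.*

**Proof.** Statement 1 implies Statement 2 by Dierker's theorem and Theorem 9. Clearly Statement 2 implies Statement 3.

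Now suppose that $S$ is homeomorphic to $K\times[0,1]^m$. Then $S$ is a retract of one of its neighbourhoods in $\mathbb R^n$. By Proposition 1, it is therefore a retract of a cell. Hence $S$ is contractible, and so is $K$. The last assertion follows from Corollary 8. ∎

## 5 Final Remarks

Theorem 6 is a complete classification for locally connected curves, and Corollary 10 is one for polyhedra up to a cube factor. Three questions remain open here.

1. The polyhedra realized by linear $P_0$ problems include all collapsible ones and form a proper subclass of the contractible ones. We do not know whether they are all collapsible.
2. The proof of Theorem 7 depends on the homogeneity (3). We do not know whether a general continuous $P_0$-function can realize the dunce hat.
3. For curves that are not locally connected, Theorem 5 gives only necessary conditions.

## References

[1] F. E. Browder and C. P. Gupta: Topological degree and nonlinear mappings of analytic type in Banach spaces. *J. Math. Anal. Appl.* 26 (1969), 390–402.

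[2] B. Chen, X. Chen and C. Kanzow: A penalized Fischer-Burmeister NCP-function. *Math. Program.* 88 (2000), 211–216.

[3] M. M. Cohen: Dimension estimates in collapsing $X\times I^q$. *Topology* 14 (1975), 253–256.

[4] R. W. Cottle, J.-S. Pang and R. E. Stone: *The Linear Complementarity Problem.* Academic Press, 1992.

[5] R. J. Daverman: *Decompositions of Manifolds.* Academic Press, 1986.

[6] P. Dierker: Note on collapsing $K\times I$ where $K$ is a contractible polyhedron. *Proc. Amer. Math. Soc.* 19 (1968), 425–428.

[7] F. Facchinei: Structural and stability properties of $P_0$ nonlinear complementarity problems. *Math. Oper. Res.* 23 (1998), 735–745.

[8] F. Facchinei and C. Kanzow: Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM J. Control Optim.* 37 (1999), 1150–1161.

[9] M. S. Gowda and R. Sznajder: Weak univalence and connectedness of inverse images of continuous functions. *Math. Oper. Res.* 24 (1999), 255–261.

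[10] W. Hurewicz and H. Wallman: *Dimension Theory.* Princeton University Press, 1941.

[11] C. Jones and M. S. Gowda: On the connectedness of solution sets in linear complementarity problems. *Linear Algebra Appl.* 272 (1998), 33–44.

[12] S. B. Nadler, Jr.: *Continuum Theory: An Introduction.* Marcel Dekker, 1992.

[13] G. Ravindran and M. S. Gowda: Regularization of $P_0$-functions in box variational inequality problems. *SIAM J. Optim.* 11 (2000), 748–760.

[14] C. P. Rourke and B. J. Sanderson: *Introduction to Piecewise-Linear Topology.* Springer, 1972.

[15] E. C. Zeeman: On the dunce hat. *Topology* 2 (1964), 341–358.
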